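# A Pathwise Proof of the Asymptotics of an Explosive Autoregression under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blumensaat (2026) shows that the scaled least-squares error in an explosive autoregression is almost surely asymptotic to a ratio of two weighted sums of the innovations, whatever their dependence. We give a short proof that needs no auxiliary lemma: one expectation bounds the growth of the innovations, and geometric series are then summed along a fixed path. The proof uses only first moments, yields a geometric error rate, and supplies a sign that the t-statistic requires when the root is negative. We also derive the accompanying theorems on limiting distributions, mixing innovations and feasible inference.

## 1 Introduction

This note reproves the main theorem of Blumensaat (2026), his Theorem 2.1. That theorem approximates the least-squares estimator and the t-statistic of an explosive AR(1), almost surely, by functions of a forward and a backward average of the innovations. It extends the results of White (1958) and Anderson (1959) to innovations that may be correlated and need not have mean zero.

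Blumensaat's proof follows Anderson's. It derives eight moment inequalities for the two averages, uses them to bound each remainder in mean, and converts each such bound into almost sure convergence by the Borel–Cantelli lemma. Altogether it rests on eight lemmas (2.1, 2.2, A.1–A.4, A.6 and A.7). We pass to a single sample path at the outset. On that path the process is an exponential plus a slowly growing error, and inserting this one estimate into the numerator and denominator gives both approximations at once.

The ingredients are classical. Almost sure growth bounds on the innovations are used in the consistency theory of Lai and Wei (1983) for martingale differences. The splitting of an explosive process into an exponential and a discounted sum of future innovations appears, for example, in Proposition 1 of Dehay (2015). Dehay's paper is the closest predecessor under dependence. It finds the limiting distribution for centered, periodically distributed, strongly mixing innovations, treating the denominator by the Toeplitz lemma and the numerator by moment bounds on blocks. In continuous time, El Machkouri, Es-Sebaiy and Ouknine (2015) give an elementary argument for Gaussian noise, based on integration by parts, l'Hôpital's rule and a remainder bound in mean. These two arguments find the limit of the normalized denominator without a rate. That suffices for convergence in distribution, but not for the almost sure theorem, because the backward average may be unbounded. Our contribution is to notice that the growth bound and the splitting already give everything, including this rate.

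Section 2 states the main theorem and its distributional consequences. Section 3 treats Gaussian ARMA innovations, where a projection argument shortens the proof for the feasible test. Our four theorems carry the same numbers as their counterparts in Blumensaat (2026). Proofs are in the appendix, and Section A.1.1 contains the whole proof of the main theorem.

## 2 Results

### 2.1 Definitions

Let $x_0,\epsilon_1,\epsilon_2,\dots$ be real random variables on one probability space, and let

$$x_t=\rho x_{t-1}+\epsilon_t,\qquad |\rho|>1. \tag{2.1}$$

The least-squares estimator $\hat\rho$ satisfies $\hat\rho-\rho=A_T/B_T$, and Anderson's t-statistic is $A_T/\sqrt{B_T}$, where

$$A_T:=\sum_{t=1}^T\epsilon_tx_{t-1},\qquad B_T:=\sum_{t=1}^Tx_{t-1}^2 .$$

Put $\beta:=1/\rho$ and $s_T:=\operatorname{sgn}(\rho)^T$. The forward and backward averages are

$$z_t:=\beta^{t-2}x_{t-1}=\rho x_0+\sum_{i=1}^{t-1}\beta^{i-1}\epsilon_i,\qquad y_t:=\sum_{i=1}^t\beta^{t-i}\epsilon_i. \tag{2.2}$$

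A statistic is set to zero wherever it is undefined. The proofs show that, almost surely, this happens for only finitely many $T$.

### 2.2 Convergence Results

**Assumption 1.** *There is a finite $M$ with $\mathbb E|\epsilon_t|\le M$ for all $t$.*

**Remark 2.1.** Blumensaat assumes $\mathbb E\epsilon_t^2\le M^2$ and $\mathbb Ex_0^2\le M^2$, which implies Assumption 1. We impose no moment condition on $x_0$.

Under Assumption 1, $\sum_i|\beta|^{i-1}|\epsilon_i|$ has finite mean. Hence, almost surely,

$$z_T\to z:=\rho x_0+\sum_{i=1}^\infty\beta^{i-1}\epsilon_i. \tag{2.3}$$

**Assumption 2.** $\mathbb P(z=0)=0$.

**Theorem 2.1.** *Let Assumptions 1–2 hold and let $|\beta|<q<1$. Then, almost surely,*

$$\frac{\rho^T}{\rho^2-1}(\hat\rho-\rho)-\frac{y_T}{z}=O(q^T), \tag{2.4}$$

$$s_T\frac{A_T}{\sqrt{B_T}}-\operatorname{sgn}(z)\sqrt{1-\beta^2}\,y_T=O(q^T). \tag{2.5}$$

*In particular, both differences tend to zero almost surely. Moreover, for every real sequence $f_T\to0$,*

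$$f_T\rho^{T-2}(\hat\rho-\rho)\overset{\mathbb P}{\to}0, \tag{2.6}$$

*and this convergence is almost sure if $\sum_T|f_T|<\infty$.*

The choice $f_T=\beta^{T-2}$ gives strong consistency.

**Corollary 2.1.** *Under Assumptions 1–2, $\hat\rho\to\rho$ almost surely.*

Blumensaat states the t-statistic approximation without $s_T$. For $\rho>1$ this factor equals one. For $\rho<-1$ it cannot be omitted.

**Example 2.1.** Take $\rho=-2$, $x_0=0$ and $\epsilon_t=1$. All moments are bounded, $z=2/3$ and $y_T\to2/3$. From $x_t=(1-(-2)^t)/3$ we get $A_T\sim(-2)^T/9$ and $B_T\sim4^T/27$. Thus $A_T/\sqrt{B_T}=(-1)^T/\sqrt3+o(1)$, whereas $\operatorname{sgn}(z)\sqrt{1-\beta^2}\,y_T\to1/\sqrt3$.

Limiting distributions follow once the two averages converge jointly. The same example shows that $s_T$ is needed here too.

**Assumption 3.** $(y_T,z_T)\overset D\to(y,z)$.

**Theorem 2.2.** *Under Assumptions 1–3,*

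$$\Big(\frac{\rho^T}{\rho^2-1}(\hat\rho-\rho),\ s_T\frac{A_T}{\sqrt{B_T}}\Big)\overset D\to\Big(\frac yz,\ \operatorname{sgn}(z)\sqrt{1-\beta^2}\,y\Big).$$

### 2.3 Properties of $y$ and $z$

Under mixing, Assumption 3 reduces to convergence of $y_T$ alone. Let $\alpha(h)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $n$, all $E\in\sigma(x_0,\epsilon_t:t\le n)$ and all $F\in\sigma(\epsilon_t:t\ge n+h)$.

**Assumption 4.** *$\alpha(h)\to0$ as $h\to\infty$.*

**Theorem 2.3.** *Let Assumptions 1 and 4 hold and let $y_T\overset D\to y$. Then Assumption 3 holds with $y$ and $z$ independent. If also $\sup_t\mathbb E\epsilon_t^2<\infty$ and $\mathbb Ex_0^2<\infty$, both limits have finite second moments.*

The proof is the blocking argument of Anderson (1959), as used by Dehay (2015) and Blumensaat (2026). We include it for completeness.

## 3 Implications

### 3.1 Results for Gaussian ARMA Innovations

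For Gaussian innovations the limits can be identified and used for inference.

**Assumption 5.** *The initial value is $x_0=0$, and $(\epsilon_t)$ is the stationary solution of $\varphi(L)\epsilon_t=\theta(L)\zeta_t$. Here $L$ is the lag operator, the $\zeta_t$ are iid $N(0,1)$, and the polynomials $\varphi,\theta$ have no common zero and no zero in the closed unit disc.*

Write $\gamma_h:=\mathbb E\epsilon_t\epsilon_{t+h}$ and $\Gamma:=\gamma_0+2\sum_{h\ge1}\gamma_h\beta^h$.

**Proposition 3.1.** *Under Assumption 5, $\Gamma>0$, and Assumptions 1–3 hold with $y,z$ independent $N(0,\Gamma/(1-\beta^2))$ variables. Consequently,*

$$\frac{\rho^T}{\rho^2-1}(\hat\rho-\rho)\overset D\to\text{standard Cauchy},\qquad \frac{A_T}{\sqrt{B_T}}\overset D\to N(0,\Gamma).$$

To estimate $\Gamma$, take integers $L_T<T$ with $L_T\to\infty$, and set

$$\hat\epsilon_t:=x_t-\hat\rho x_{t-1},\qquad \hat\gamma_h:=\frac1{T-h}\sum_{t=h+1}^T\hat\epsilon_t\hat\epsilon_{t-h},\qquad \hat\Gamma:=\hat\gamma_0+2\sum_{h=1}^{L_T}\hat\gamma_h\hat\rho^{-h}.$$

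**Theorem 3.1.** *Under Assumption 5, $\hat\Gamma\to\Gamma$ almost surely, and $\hat\Gamma^{-1/2}A_T/\sqrt{B_T}\overset D\to N(0,1)$.*

**Remark 3.1.** Blumensaat obtains $\hat\Gamma\to\Gamma$ in probability under the further condition $L_T/T\to0$. His statement prints the normalization as $\hat\Gamma^{-1}$, but Proposition 3.1 shows that the exponent must be $-1/2$.

## 4 Conclusion

The almost sure approximations of the estimator and the t-statistic are facts about real sequences. They hold on every path with $z\ne0$ and $\epsilon_t=O(\lambda^t)$ for some $1<\lambda<|\rho|^{1/2}$. This explains why neither correlation nor centering matters for them. The dependence of the innovations enters only when one verifies $z\neq0$ or identifies the limiting distribution.

## A Proofs

### A.1 Proofs of Section 2.2

#### A.1.1 Proof of Theorem 2.1

*Proof of (2.4) and (2.5).* Put $\lambda:=(q|\rho|)^{1/2}$, so that $1<\lambda<|\rho|$ and $\lambda^2|\beta|=q$. The variable $W:=\sum_{t\ge1}\lambda^{-t}|\epsilon_t|$ has mean at most $M/(\lambda-1)$. Almost every outcome therefore has $W<\infty$ and $z\ne0$. Fix such an outcome; the implied constants below may depend on it. We have $|\epsilon_t|\le W\lambda^t$, and so $y_T=O(\lambda^T)$.

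Let $c_t:=\rho^{t-2}z$. Since $\lambda|\beta|<1$, (2.2) and (2.3) give

$$x_{t-1}=c_t-\sum_{j\ge0}\beta^{j+1}\epsilon_{t+j}=c_t+O(\lambda^t). \tag{A.1}$$

Hence $\epsilon_tx_{t-1}=c_t\epsilon_t+O(\lambda^{2t})$ and $x_{t-1}^2=c_t^2+O(\lambda^t|\rho|^t)$. Sum over $t\le T$, using $c_t=\beta^{T-t}c_T$ in the first sum and $(1-\beta^2)c_t^2=c_t^2-c_{t-1}^2$ in the second:

$$A_T=c_Ty_T+O(\lambda^{2T}),\qquad (1-\beta^2)B_T=c_T^2+O(\lambda^T|\rho|^T).$$

As $1/c_T=O(|\beta|^T)$, it follows that

$$a_T:=\frac{A_T}{c_T}=y_T+O(q^T),\qquad b_T:=\frac{(1-\beta^2)B_T}{c_T^2}=1+O(\lambda^T|\beta|^T).$$

In particular $b_T\to1$, so $B_T>0$ eventually, and $1/b_T$ and $1/\sqrt{b_T}$ are also $1+O(\lambda^T|\beta|^T)$. Because $y_T\lambda^T|\beta|^T=O(q^T)$, each of

$$\frac{a_T}{b_T}=z\,\frac{\rho^T}{\rho^2-1}(\hat\rho-\rho)\qquad\text{and}\qquad\frac{a_T}{\sqrt{b_T}}=\frac{s_T\operatorname{sgn}(z)}{\sqrt{1-\beta^2}}\,\frac{A_T}{\sqrt{B_T}}$$

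equals $y_T+O(q^T)$. These are (2.4) and (2.5).

*Proof of (2.6).* By (2.4), almost surely,

$$f_T\rho^{T-2}(\hat\rho-\rho)=(1-\beta^2)f_Ty_T/z+o(1).$$

Since $\mathbb E|y_T|\le M/(1-|\beta|)$, we have $f_Ty_T\to0$ in mean, and hence in probability. If $\sum_T|f_T|<\infty$, then $\sum_T|f_Ty_T|$ has finite mean, so $f_Ty_T\to0$ almost surely. Division by $z$ preserves both kinds of convergence. ∎

#### A.1.2 Proof of Theorem 2.2

By (2.3) and Assumption 3, $(y_T,z)\overset D\to(y,z)$. The map $(u,v)\mapsto(u/v,\ \operatorname{sgn}(v)\sqrt{1-\beta^2}\,u)$ is continuous off the line $v=0$, which the limit avoids almost surely. Apply the continuous mapping theorem, and then Slutsky's theorem with (2.4) and (2.5). ∎

### A.2 Proofs of Section 2.3

#### A.2.1 Proof of Theorem 2.3

Let $n:=\lfloor T/3\rfloor$ and $y_T^*:=y_T-\beta^{T-2n}y_{2n}$. Then $\mathbb E|y_T-y_T^*|\le|\beta|^nM/(1-|\beta|)\to0$, and $z_T-z_n\to0$ almost surely. So $y_T^*\overset D\to y$, and it suffices to find the limit of $(y_T^*,z_n)$.

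The variable $z_n$ is a function of $x_0,\epsilon_1,\dots,\epsilon_{n-1}$, and $y_T^*$ is a function of $\epsilon_{2n+1},\dots,\epsilon_T$. Therefore

$$\big|\mathbb P(y_T^*\le u,\ z_n\le v)-\mathbb P(y_T^*\le u)\,\mathbb P(z_n\le v)\big|\le\alpha(n)\to0.$$

The product tends to $\mathbb P(y\le u)\mathbb P(z\le v)$ whenever $u$ is not an atom of $y$ and $v$ is not an atom of $z$. This proves convergence to the product law.

For the last claim, Minkowski's inequality bounds $\|y_T\|_{L^2}$ and $\|z-\rho x_0\|_{L^2}$ by $\sup_t\|\epsilon_t\|_{L^2}/(1-|\beta|)$, and $\mathbb Ey^2\le\liminf_T\mathbb Ey_T^2$ by the portmanteau theorem. ∎

### A.3 ARMA Proofs

Under Assumption 5, $\epsilon_t=\sum_{j\ge0}\psi_j\zeta_{t-j}$ with $\sum_j|\psi_j|<\infty$ and $\psi_0=\theta(0)/\varphi(0)\ne0$ (Brockwell and Davis 1991, Theorem 3.1.1). The innovations are thus centered, Gaussian, stationary and ergodic, with $\gamma_0>0$ and $\gamma_h\to0$. We use no other property of the ARMA model.

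#### A.3.1 Proof of Proposition 3.1

Assumption 1 holds by stationarity. The series (2.3) converges in $L^2$, so $(y_T,z)$ is centered Gaussian. Since $|\gamma_h|\le\gamma_0$ and $\gamma_h\to0$, dominated convergence gives

$$\operatorname{var}(y_T)\to\sum_{i,j\ge0}\beta^{i+j}\gamma_{|i-j|}=\operatorname{var}(z)=\frac{\Gamma}{1-\beta^2},$$

$$\operatorname{cov}(y_T,z)=\sum_{i=0}^{T-1}\sum_{j\ge0}\beta^{i+j}\gamma_{|T-1-i-j|}\to0.$$

The shifted series $z':=\sum_{i\ge1}\beta^{i-1}\epsilon_{i+1}$ has the same law as $z$, and $\epsilon_1=z-\beta z'$. Thus $\Gamma=0$ would force $\gamma_0=0$. Hence $\Gamma>0$, which gives Assumption 2. Assumption 3 follows from the covariance limits and (2.3).

Now apply Theorem 2.2. The ratio $y/z$ is standard Cauchy. By independence and symmetry, $\operatorname{sgn}(z)\sqrt{1-\beta^2}\,y\sim N(0,\Gamma)$. This law is symmetric, so the deterministic sign $s_T$ does not affect the marginal limit. ∎

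#### A.3.2 Proof of Theorem 3.1

Choose $q\in(|\beta|,1)$. By the ergodic theorem, almost surely $T^{-1}\sum_{t=h+1}^T\epsilon_t\epsilon_{t-h}\to\gamma_h$ for every $h$. Fix an outcome on which this holds, together with (2.5) and $\hat\rho\to\rho$, and take $T$ large. The case $h=0$ gives $\epsilon_T^2=o(T)$, so

$$|y_T|\le\frac{\max_{t\le T}|\epsilon_t|}{1-|\beta|}=o(\sqrt T).$$

Let $e:=(\epsilon_1,\dots,\epsilon_T)$ and $\hat e:=(\hat\epsilon_1,\dots,\hat\epsilon_T)$. The vector $e-\hat e$ is the orthogonal projection of $e$ onto $(x_0,\dots,x_{T-1})$. With (2.5), this gives the Euclidean norm bounds

$$\|\hat e\|\le\|e\|=O(\sqrt T),\qquad\|e-\hat e\|=\frac{|A_T|}{\sqrt{B_T}}=o(\sqrt T).$$

By the Cauchy–Schwarz inequality,

$$\Big|\sum_{t=h+1}^T(\hat\epsilon_t\hat\epsilon_{t-h}-\epsilon_t\epsilon_{t-h})\Big|\le2\|e\|\,\|e-\hat e\|=o(T).$$

Hence $\hat\gamma_h\hat\rho^{-h}\to\gamma_h\beta^h$ for each fixed $h$. Also $T\le(h+1)(T-h)$ for $0\le h<T$. For all large $T$ and all such $h$, therefore,

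$$|\hat\gamma_h\hat\rho^{-h}|\le\frac{\|e\|^2}{T-h}\,q^h\le2\gamma_0(h+1)q^h.$$

The right side is summable in $h$, so $\hat\Gamma\to\Gamma$ by dominated convergence. The second claim follows from Proposition 3.1 and Slutsky's theorem. ∎
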